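# Understanding the Impact of the Hessian in Deep Learning Interpretation: A Short Proof by Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Wallace, Feng and Feizi (2019) showed that the first-order and second-order saliency maps of a ReLU classifier are almost parallel when the prediction is confident and there are many classes. Their argument diagonalizes an approximation of the softmax Hessian and then inverts a second matrix spectrally. We give a proof of a few lines that needs neither step. We center the logit gradients at the mean of the competing classes, and we project the optimality condition orthogonally to the loss gradient. This yields an explicit bound on the angle between the two maps. The bound holds for any number of classes, any class probabilities and any regularization that makes the second-order objective strongly concave. It is tight within a factor of two. We also make explicit a condition on the weights that the original asymptotic statement leaves implicit.

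## 1. Introduction

A saliency map explains a prediction by assigning an importance to each input feature. Singla et al. (2019) obtain such maps by maximizing a regularized Taylor expansion of the loss. The first-order version is called CAFO and the second-order version CASO. Their main result concerns piecewise linear networks with the cross-entropy loss.

**Theorem 1 (informal version; Singla et al., 2019).** *For a confident prediction among many classes, the CAFO and CASO maps without a sparsity penalty point in almost the same direction.*

The formal counterpart is their Theorem 5. It rests on their Theorem 4, which says that the Hessian is nearly of rank one, with its leading eigenvector along the gradient. The only proof we know of is the original one. After computing the Hessian, it has two stages:

- **Diagonalization:** The $c\times c$ softmax Hessian is truncated to first order in the small probabilities. Its three eigenspaces are found by a case analysis, and all but one are discarded after a comparison of Frobenius norms.
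- **Inversion:** The resulting rank-one approximation is substituted into the linear system for CASO, which is solved by another eigendecomposition.

This note removes both stages. Subtracting a common vector from all logit gradients does not change the loss, so we may arrange that the competing classes have weighted mean zero. Differentiating the loss then directly gives the Hessian as a rank-one term along the gradient plus a remainder $\mathbf R$. Let $\mathbf P$ be the projection orthogonal to the gradient. Applied to the optimality condition for the CASO solution $\Delta$, it leaves

$$2\lambda_2\,\mathbf P\Delta=\mathbf P\mathbf R\Delta ,$$

where $\lambda_2$ is the regularization parameter. The sine of the angle between the two maps is therefore at most $\|\mathbf R\|/(2\lambda_2)$. No approximation is made, and no earlier result is used.

The ingredients have precedents. The freedom to shift logit gradients is well known, and Srinivas and Fleuret (2021) discuss its consequences for saliency maps. The splitting of the Hessian is a case of the law of total covariance, and Korbit and Zanon (2026) state it for the Gauss–Newton matrix (see Section 3.1). Projecting an equation to bound an angle is the idea behind the $\sin\theta$ theorem of Davis and Kahan (1970). Our contribution is the short route from the definition of the loss to the theorem, together with the bound it yields.

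## 2. Problem Setup and Notation

Consider a piecewise linear network with $c\ge2$ classes. As in the original paper, we fix an input $\mathbf x\in\mathbb R^d$ near which the logits are affine. Let $\mathbf w_1,\dots,\mathbf w_c$ be their gradients, and let $\mathbf W$ be the matrix with these columns. Let $p_1,\dots,p_c>0$ be the softmax probabilities at $\mathbf x$.

Again following the original, the label is the predicted class, which we number $1$. The loss $\ell$ is minus the logarithm of the probability of this class. We write $\mathbf g$ and $\mathbf H$ for the gradient and Hessian of $\ell$ at $\mathbf x$, and $L$ for the largest eigenvalue of $\mathbf H$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Definition 1 (The CAFO and CASO Interpretations; Singla et al., 2019).** For $\lambda_2>L/2$ and sparsity parameter $\lambda_1=0$,

$$
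\begin{aligned}
\Delta^*_{\rm CAFO}&:=\arg\max_\Delta\ \mathbf g^T\Delta-\lambda_2\|\Delta\|^2,\\
\Delta^*_{\rm CASO}&:=\arg\max_\Delta\ \mathbf g^T\Delta+\tfrac12\Delta^T\mathbf H\Delta-\lambda_2\|\Delta\|^2 .
\end{aligned}
$$

Proposition 1 below shows that $L\ge0$, so both objectives are strongly concave. Their maximizers are characterized by

$$2\lambda_2\Delta^*_{\rm CAFO}=\mathbf g,\qquad 2\lambda_2\Delta^*_{\rm CASO}=\mathbf g+\mathbf H\Delta^*_{\rm CASO}.\tag{1}$$

If $\mathbf g=0$, both maps vanish and there is nothing to prove. We assume $\mathbf g\neq0$. Then both maps are nonzero, and we let $\theta$ be the angle between them.

## 3. The Impact of the Hessian

This section states the results. The proofs are in Appendix A.

### 3.1 A Centered Hessian Formula for ReLU Networks

Let $\delta:=1-p_1$ be the total probability of the competing classes. In the notation of Singla et al., $\delta=(c-1)\epsilon$. Define

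$$\bar{\mathbf w}:=\frac1\delta\sum_{i\ge2}p_i\mathbf w_i,\qquad \mathbf v_i:=\mathbf w_i-\bar{\mathbf w}\quad(1\le i\le c),\qquad \mathbf R:=\sum_{i\ge2}p_i\mathbf v_i\mathbf v_i^T\succeq0 .$$

The purpose of this choice is that $\sum_{i\ge2}p_i\mathbf v_i=0$.

**Proposition 1.** *The gradient and the Hessian are*

$$\mathbf g=-\delta\,\mathbf v_1,\qquad \mathbf H=p_1\delta\,\mathbf v_1\mathbf v_1^T+\mathbf R.\tag{2}$$

*Moreover, with $B:=\max_i\|\mathbf w_i\|$,*

$$L\ge p_1\delta\|\mathbf v_1\|^2,\qquad \|\mathbf R\|\le\|\mathbf W\|^2\max_{i\ge2}p_i,\qquad \|\mathbf R\|\le\delta B^2.\tag{3}$$

The identity (2) is not new. Korbit and Zanon (2026, Section 3) present its parameter-space form through a true-versus-rest margin and a block decomposition of the softmax covariance. They drop the remainder to obtain a faster optimizer and test the effect on damped steps. After centering, neither the margin nor any $c\times c$ matrix is needed to derive it.

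### 3.2 Theoretical Results on the Two Interpretations

The next two theorems are non-asymptotic forms of Theorems 4 and 5 of Singla et al. The second is the main result, and its proof does not use the first.

**Theorem 2.** *The Hessian is at distance $\|\mathbf R\|$ from the rank-one matrix $(p_1/\delta)\,\mathbf g\mathbf g^T$. If $\varphi$ is the angle between a leading eigenvector of $\mathbf H$ and the line spanned by $\mathbf g$, then $\sin\varphi\le\|\mathbf R\|/L$.*

**Theorem 3.** *For every $\lambda_2>L/2$, the angle $\theta$ between the CASO and CAFO solutions is less than $\pi/2$ and satisfies*

$$\sin\theta\ \le\ \frac{\|\mathbf R\|}{2\lambda_2}\ \le\ \frac{\|\mathbf R\|}{L}.\tag{4}$$

Even with (2) in hand, the usual perturbation estimate for $(2\lambda_2\mathbf I-\mathbf H)^{-1}$ would give $\|\mathbf R\|/(2\lambda_2-L)$, which blows up as $\lambda_2$ approaches $L/2$. Projecting the optimality condition avoids both the inverse and this loss.

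We now pass to the limit in the original statement. As $c$ grows, the matrix $\mathbf W$ necessarily changes, and that statement does not say how. The original proof multiplies an approximation of the softmax Hessian by $\mathbf W$ and $\mathbf W^T$, and tacitly assumes that the error stays negligible. This is how it reaches $\mathbf H\approx\mathbf g\mathbf g^T/\delta$. Some assumption is unavoidable, because the limit statement is false for unrestricted sequences of networks (Appendix B).

Part (a) below is the original theorem with that tacit assumption written out. Parts (b) and (c) replace it by direct conditions on the weights. We put $\kappa:=\|\mathbf W\|/\|\mathbf v_1\|$.

**Corollary 1.** *Consider a sequence of networks and inputs with $p_1=1-(c-1)\epsilon$, where $c\to\infty$ and $c\epsilon\to0$, and any values $\lambda_2>L/2$. Each of the following conditions implies $\theta\to0$.*

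*(a) The error $\mathbf E:=\mathbf H-\mathbf g\mathbf g^T/\delta$ satisfies $\|\mathbf E\|=o(L)$, or merely $\|\mathbf E\|=o(\lambda_2)$.*

*(b) Each competing class has probability $\epsilon$, as in the original proof, and $\kappa=o(\sqrt c)$. In this case*

$$\max\{\sin\theta,\ \sin\varphi\}\ \le\ \frac{\|\mathbf R\|}{L}\ \le\ \frac{\kappa^2}{p_1(c-1)}\ \longrightarrow\ 0,\tag{5}$$

*so the Hessian is also asymptotically of rank one and aligned with the gradient.*

*(c) $B$ stays bounded and $\lambda_2$ stays bounded away from zero. The competing probabilities may be unequal. For the choice $\lambda_2=L/2+10$ of Singla et al., $\sin\theta\le(c-1)\epsilon B^2/20$.*

The vector $\mathbf v_1$ equals $\mathbf W\mathbf a$ for a vector $\mathbf a$ with first entry $1$. So when $\mathbf W$ has linearly independent columns, $\kappa$ is at most its condition number, and well-conditioned weights meet the requirement on $\kappa$ in (b).

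## 4. Conclusion and Future Work

The agreement of CAFO and CASO follows from one centering and one projection. The resulting bounds also separate the two hypotheses of Theorem 1. In (5), many equally likely competitors suffice, provided $p_1$ stays away from zero. In Corollary 1(c), high confidence suffices for any number of classes. We have not measured $\|\mathbf R\|/L$ on trained networks. Doing so would show how much of the observed agreement is due to the rank-one structure and how much to regularization.

# Appendix

## A. Proofs

### A.1 Proof of Proposition 1

A small step $\Delta$ from $\mathbf x$ adds $\mathbf w_i^T\Delta$ to logit $i$. The softmax ignores the common part $\bar{\mathbf w}^T\Delta$, so

$$\ell(\mathbf x+\Delta)=\ell(\mathbf x)-\mathbf v_1^T\Delta+\log Z(\Delta),\qquad Z(\Delta):=\sum_{i=1}^cp_i\,e^{\mathbf v_i^T\Delta}.$$

At $\Delta=0$ we have $Z=1$, $\nabla Z=p_1\mathbf v_1$ by the centering, and $\nabla^2Z=p_1\mathbf v_1\mathbf v_1^T+\mathbf R$. Hence

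$$\mathbf g=\nabla Z-\mathbf v_1=-\delta\mathbf v_1,\qquad \mathbf H=\nabla^2Z-\nabla Z\,\nabla Z^T=p_1\delta\,\mathbf v_1\mathbf v_1^T+\mathbf R .$$

The first bound in (3) holds because $\mathbf R\succeq0$. The other two follow from

$$0\preceq\mathbf R\preceq\mathbf R+\delta\,\bar{\mathbf w}\bar{\mathbf w}^T=\sum_{i\ge2}p_i\mathbf w_i\mathbf w_i^T,$$

since the last sum is $\preceq(\max_{i\ge2}p_i)\,\mathbf W\mathbf W^T$ and has norm at most $\delta B^2$. ∎

### A.2 Proof of Theorems 2 and 3

Let $\mathbf P$ be the orthogonal projection onto $\mathbf g^\perp$. For $\mathbf z\ne0$, the sine of the angle between $\mathbf z$ and $\mathbf g$ is $\|\mathbf P\mathbf z\|/\|\mathbf z\|$. By (2), $\mathbf H=(p_1/\delta)\,\mathbf g\mathbf g^T+\mathbf R$. This is the first claim of Theorem 2, and it gives $\mathbf P\mathbf H=\mathbf P\mathbf R$.

*Theorem 2.* If $L\mathbf u=\mathbf H\mathbf u$ with $\|\mathbf u\|=1$, then $L\,\mathbf P\mathbf u=\mathbf P\mathbf R\mathbf u$. Thus $\sin\varphi=\|\mathbf P\mathbf u\|\le\|\mathbf R\|/L$.

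*Theorem 3.* Write $\Delta=\Delta^*_{\rm CASO}$. By (1), $\theta$ is the angle between $\Delta$ and $\mathbf g$, and $2\lambda_2\Delta=\mathbf g+\mathbf H\Delta$. Applying $\mathbf P$ gives $2\lambda_2\,\mathbf P\Delta=\mathbf P\mathbf R\Delta$. Thus

$$\sin\theta=\frac{\|\mathbf P\Delta\|}{\|\Delta\|}\le\frac{\|\mathbf R\|}{2\lambda_2}\le\frac{\|\mathbf R\|}{L}.$$

Finally, $\mathbf g^T\Delta=\Delta^T(2\lambda_2\mathbf I-\mathbf H)\Delta>0$, so $\theta<\pi/2$. ∎

### A.3 Proof of Corollary 1

Since $\theta<\pi/2$, it suffices to show that $\sin\theta\to0$. Note that $\delta=(c-1)\epsilon\to0$ and $p_1\to1$.

(a) We also have $\mathbf P\mathbf H=\mathbf P\mathbf E$, so the proof of (4) applies with $\mathbf E$ in place of $\mathbf R$.

(b) By (3), $\|\mathbf R\|\le\epsilon\|\mathbf W\|^2$ and $L\ge p_1(c-1)\epsilon\|\mathbf v_1\|^2$. Theorems 2 and 3 now give (5).

(c) By (3) and (4), $\sin\theta\le\delta B^2/(2\lambda_2)$. ∎

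## B. Tightness of the Bound

This appendix is not needed for the proofs above. It shows that (4) is tight within a factor of two, and that the limit statement needs a condition on the weights.

Take $d=2$, an odd $c\ge3$, a scale $t>0$, and probabilities $p_2=\dots=p_c=\epsilon<1/c$. Consider the logits $\mathbf w_i^T\mathbf x+\log p_i$ at $\mathbf x=0$, where

$$\mathbf w_1=\frac{t}{\sqrt{p_1}}\begin{pmatrix}1\\1\end{pmatrix},\qquad \mathbf w_i=(-1)^i\,t\begin{pmatrix}1\\0\end{pmatrix}\quad(i\ge2).$$

A ReLU network computes these logits, since $s=\max(s,0)-\max(-s,0)$. Here $\bar{\mathbf w}=0$. By (2), $\mathbf g$ is a negative multiple of $(1,1)^T$, and

$$\mathbf H=\delta t^2\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \|\mathbf R\|=\delta t^2,\qquad L=\frac{3+\sqrt5}{2}\,\delta t^2 .$$

The ratio of the two eigenvalues of $\mathbf H$ does not depend on $c$ or $\epsilon$, so $\mathbf H$ is not asymptotically of rank one.

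Put $2\lambda_2=k\delta t^2$ with $k>(3+\sqrt5)/2$. Then

$$(2\lambda_2\mathbf I-\mathbf H)\begin{pmatrix}k\\k-1\end{pmatrix}=\delta t^2(k^2-3k+1)\begin{pmatrix}1\\1\end{pmatrix},\qquad k^2-3k+1>0 .$$

So $\Delta^*_{\rm CASO}$ is a negative multiple of $(k,k-1)^T$, and

$$\sin\theta=\frac1{\sqrt{4k^2-4k+2}}>\frac1{2k}=\frac12\cdot\frac{\|\mathbf R\|}{2\lambda_2}.$$

This is the claimed tightness.

Now fix $k=3$. Then $\sin\theta=1/\sqrt{26}$, however large $c$ is and however small $c\epsilon$ is. Along such a sequence:

- We have $\kappa^2\sim c/2$, so $o(\sqrt c)$ cannot be weakened to $O(\sqrt c)$ in Corollary 1(b).
- For $t=1$, $B$ stays bounded, so the lower bound on $\lambda_2$ cannot be dropped from Corollary 1(c).
- For $\delta t^2=10(3+\sqrt5)$, we have exactly $\lambda_2=L/2+10$, so the bound on $B$ cannot be dropped either.
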